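# Phase transitions of the missing-mass maximizer under an entropy constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

On a countably infinite alphabet, a distribution maximizing the expected missing mass $\Phi_t(p)=\sum_i p_i(1-p_i)^t$ under $H(p)\le h$ is known to be of light type (one-light or uniform) or of one-heavy type. We determine how often the type changes. For every fixed $h>0$, the light candidate is optimal up to a threshold $\tau(h)$ in the integer sample size and never afterwards. For fixed $t$, the number of changes as $h$ increases from $\log2$ is

$$c_*\log\frac{t}{\log t}+O(1)\qquad(t\to\infty),\qquad c_*=\max_{0<\theta<1}\theta(\theta-1-\log\theta)=0.1619\ldots.$$

As $h\to\infty$, the threshold satisfies $e^h/\tau(h)=h-2\log h+\log2-1+o(1)$, and the largest optimal atom jumps there from about $e^{-h}$ to about $2/h^2$. We also reduce the exact optimization to at most four candidates, for every $h>0$ and every integer $t\ge1$. The proofs rest on a chord comparison in logarithmic coordinates and a slope estimate along the stationary curve of the heavy family.

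## 1 Introduction

For a probability vector $p$ on a countably infinite alphabet and an integer $t\ge1$, write

$$H(p)=-\sum_i p_i\log p_i,\qquad \Phi_t(p)=\sum_i p_i(1-p_i)^t,\qquad B_t(h)=\max_{H(p)\le h}\Phi_t(p).$$

A feasible vector is *optimal* if it attains $B_t(h)$. Vectors are identified up to permutation and zero coordinates. Given $h>0$, put $k=\lfloor e^h\rfloor$. There are unique probability vectors of entropy $h$ of the forms

$$p_{\mathrm L}=(a,\underbrace{y,\ldots,y}_{k}),\quad 0\le a<y,\qquad\qquad p_m^{\mathrm H}=(z_m,\underbrace{q_m,\ldots,q_m}_{m}),\quad z_m>q_m,$$

the second for each integer $m\ge k$. These are the *light* and *heavy* candidates. They are distinct, except that $p_{\mathrm L}=p_1^{\mathrm H}$ when $h<\log2$.

On a fixed alphabet of $k$ symbols, with no entropy constraint, Berend and Kontorovich [2, Theorem 5] found a single transition from a uniform to a one-heavy maximizer, at $t=k+(1+o(1))\sqrt{2k}$. The entropy-constrained problem is due to Berend, Kontorovich, and Zagdanski [3]. Long [6, Theorem 5.4] proved that every optimizer is $p_{\mathrm L}$ or some $p_m^{\mathrm H}$ with $m\le\max\{k,\lceil th+1\rceil\}$. He also found two obstacles to a single transition. A heavy candidate can overtake $p_{\mathrm L}$ and later fall behind it as $t$ grows [6, Theorem B.4]. Moreover, for $t=3$ the optimal type is light, heavy, and light again at three increasing entropies [6, Appendix D].

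We ask how many times the optimal type changes. Let

$$\mathcal O_t=\{h\ge\log2:\ p_{\mathrm L}\text{ is not optimal}\},$$

and let $N(t)$ be the number of boundary points of $\mathcal O_t$ in $(\log2,\infty)$. The answer depends on which parameter varies.

**Theorem 1.1.** *(a) For every $h>0$ there is $\tau(h)\in[2,\infty)$ such that, for integer $t\ge1$, the vector $p_{\mathrm L}$ is optimal if and only if $t\le\tau(h)$. It is the only optimizer if $t<\tau(h)$.*

*(b) As the integer $t$ tends to infinity,*

$$N(t)=c_*\log\frac t{\log t}+O(1),\qquad c_*=\max_{0\le\theta\le1}\gamma(\theta),\qquad \gamma(\theta)=\theta(\theta-1-\log\theta).$$

The maximum of $\gamma$ is attained at the root $\theta_*=0.2031\ldots$ of $\log\theta=2(\theta-1)$, and $c_*=\theta_*(1-\theta_*)$.

Theorem 4.2 shortens Long's list of $O(1+th)$ candidates to at most four. Theorem 6.1 locates the transitions in (b), and Corollary 6.2 gives the asymptotics of $\tau(h)$ and of the first heavy optimizer. In particular, the uniform law on $k$ symbols is extremal among all laws of entropy at most $\log k$ only up to $t\sim k/\log k$.

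The same two families are extremal for power sums at fixed entropy on a finite alphabet; see Harremoës and Topsøe [4] and Sakai and Iwata [7]. For a given power sum, the maximizing family does not change with the entropy. Arenaza et al. [1] describe the continuous emergence of a heavy atom in a *typical* vector of given entropy, which is a different problem from the extremal one.

Section 2 states the results used from [6], and Section 3 proves Theorem 1.1(a). Section 4 gives the four-candidate classification. Sections 5 and 6 prove Theorem 1.1(b) and its refinements. The slope estimate is proved in the appendix.

## 2 The candidates in logarithmic coordinates

For real $s>0$, put $\ell(s)=\Phi_s(p_{\mathrm L})$ and $b_m(s)=\Phi_s(p_m^{\mathrm H})$. We omit the argument when $s=t$.

**Theorem 2.1** (Long [6, Theorems 5.4 and B.4, Corollary 5.5]). *Let $h>0$.*

*(i) For integer $t\ge1$, the maximum $B_t(h)$ is attained, and every optimizer is one of the candidates. For $t=1,2$, the only optimizer is $p_{\mathrm L}$.*

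*(ii) For each integer $m\ge\max\{k,2\}$, we have $q_m<y<z_m$. There are $2<\alpha_m<\beta_m\le\infty$ such that $b_m(s)-\ell(s)$ is positive on $(\alpha_m,\beta_m)$ and negative at all $s>0$ outside its closure. If $\beta_m<\infty$, then $0<a<q_m$.*

The ordering in (ii) is established in the proof of [6, Theorem B.4].

Assume from now on that $t\ge3$, unless stated otherwise. Write $n=t-1$ and $D=u\,\mathrm d/\mathrm du$, and set

$$\phi(u)=(1-u)^t,\qquad f(u)=u\phi(u),\qquad \mu(u)=tu(1-u)^n,\qquad r(u)=\frac{nu}{1-u}.$$

Then $r(1/t)=1$ and $1/(1-u)=1+r/n$. Differentiation gives

$$\begin{gathered}
D\phi=-\mu,\qquad f'=\phi-\mu,\qquad Dr=r(1+r/n),\\
w:=D^2\phi=\mu(r-1)=tu(1-u)^{t-2}(tu-1),\\
g:=uf''=w-\mu=\mu(r-2),\qquad Dg=-\mu\bigl(2-4r+(1-1/n)r^2\bigr).
\end{gathered}\tag{2.1}$$

The functions $\mu,w,g,Dg$ are bounded on $(0,1)$ uniformly in $t$, since $(tu)^j(1-u)^{t-3}$ is uniformly bounded for $0\le j\le3$. Denote the logarithmic average of $g$ by

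$$\bar g(u_1,u_2)=\frac{f'(u_2)-f'(u_1)}{\log(u_2/u_1)}=\int_0^1g(u_1^\nu u_2^{1-\nu})\,\mathrm d\nu.$$

As in [6, Lemma 5.3], extend the heavy formulas to real $m>e^h-1$. With $z=z_m$, $q=q_m=(1-z)/m$, and $\sigma=\log(z/q)$, the entropy equation reads

$$h=-\log q-z\sigma.\tag{2.2}$$

As $m$ increases, $z_m$ rises from $e^{-h}$ to $1$ and $q_m$ falls from $e^{-h}$ to $0$. By [6, (5.10)–(5.11)],

$$\partial_mz=\frac q\sigma,\qquad \partial_m\log q=-\frac{1+\sigma}{m\sigma},\qquad \partial_mb_m=q\bigl(\mu(q)+\bar g(q,z)\bigr).\tag{2.3}$$

At fixed multiplicity, and with $a>0$ in the last identity, implicit differentiation gives

$$\partial_hz=-\frac1\sigma,\qquad \partial_hb_m=-\bar g(q,z),\qquad \partial_h\ell=-\bar g(a,y).\tag{2.4}$$

We also use the second-order conditions from the proof of [6, Lemma 5.1]. If $p_{\mathrm L}$ is optimal and $k\ge2$, then

$$y\le\frac2{t+1},\qquad\text{and}\qquad g(y)\le\bar g(a,y)\quad\text{if }a>0.\tag{2.5}$$

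Indeed, separating two copies of $y$ lowers the entropy, so $f''(y)\le0$. If $a>0$, mass and entropy have independent gradients at the subvector $(a,y,y)$, and the entropy multiplier is $-\bar g(a,y)$. The second variation in the direction $(0,1,-1)$ gives the second inequality.

## 3 The chord comparison

Suppose $a>0$. For real $s\ge3$, let $\Delta_s(u)$ be $(1-u)^s$ minus the affine function of $\log u$ that agrees with it at $a$ and $y$. For $p$ of entropy $h$, the $p$-weighted sum of this affine function depends only on $h$. Hence

$$b_m(s)-\ell(s)=z_m\Delta_s(z_m)+(1-z_m)\Delta_s(q_m).\tag{3.1}$$

As a function of $\log u$, $\Delta_s$ is strictly concave for $u<1/s$ and strictly convex for $u>1/s$.

**Lemma 3.1.** *If $k\ge2$, $a>0$, and $p_{\mathrm L}$ is optimal at $t\ge3$, then $\Delta_t>0$ on $(a,y)$.*

*Proof.* For $y\le1/t$, this follows from concavity. Suppose $y>1/t$. We have $w\le0$ on $(0,1/t]$, while on $(1/t,2/t]$ we have $w>0$ and

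$$\frac{w'}w=\frac1u+\frac t{tu-1}-\frac{t-2}{1-u}>\frac2u-\frac{t-2}{1-u}\ge0.$$

Since $y<2/t$ by (2.5), it follows that $w(u)<w(y)$ for all $u<y$.

Let $\lambda$ be the slope of the chord, which is the logarithmic average of $D\phi$ on $[a,y]$. Let $\bar w$ be the corresponding average of $w$. The second condition in (2.5) says $D\phi(y)+w(y)\le\lambda+\bar w$. Therefore

$$D\Delta_t(y)=D\phi(y)-\lambda\le\bar w-w(y)<0.$$

Convexity and $\Delta_t(y)=0$ now give $\Delta_t>0$ on $[1/t,y)$. In particular $a<1/t$, and concavity gives $\Delta_t>0$ on $(a,1/t]$. □

*Proof of Theorem 1.1(a).* Define

$$\tau(h)=\inf\{\alpha_m:\ m\ge\max\{k,2\}\}.$$

By Theorem 2.1, $p_{\mathrm L}$ is optimal for $1\le t\le\tau(h)$, and uniquely so for $t<\tau(h)$.

Suppose it is optimal at an integer $t>\tau(h)$. Then $t\ge3$, and $t>\alpha_m$ for some $m$. Optimality forces $t\ge\beta_m$, so $0<a<q_m<y<z_m$. This implies $k\ge2$, because $k=1$ would give $a=q_1>q_m$.

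By Lemma 3.1, $\Delta_t(q_m)>0$. The chord value at $q_m$ is a convex combination of $(1-a)^s$ and $(1-y)^s$ with fixed positive weights. Since $a<q_m$, we have $\Delta_s(q_m)<0$ for large $s$. Thus $\Delta_s(q_m)=0$ for some real $s>t$.

For this $s$, the function $\Delta_s$ vanishes at $a$, $q_m$, and $y$, so it has two critical points in $(a,y)$. The larger one lies in the convex region. Hence $\Delta_s$ is strictly increasing beyond it, and $\Delta_s(z_m)>0$. Equation (3.1) gives $b_m(s)>\ell(s)$, contradicting $s>\beta_m$. □

## 4 One stationary curve and a four-candidate classification

By (2.3), $\partial_mb_m$ has the sign of

$$\Psi(z,q)=f'(z)-f'(q)+\mu(q)\log\frac zq=\int_q^z\Bigl(1+\log\frac zu\Bigr)w(u)\,\frac{\mathrm du}u.\tag{4.1}$$

The two expressions vanish at $q=z$ and have the same $q$-derivative. If $q<z\le1/t$, then $\Psi<0$, as observed in [6, Lemma 5.3].

If $z>1/t$, then $\Psi(z,\cdot)$ increases on $(0,1/t)$ from the negative limit $f'(z)-1$, and decreases to zero on $(1/t,z)$. It therefore has exactly one zero $Q(z)$ in $(0,z)$. This zero is simple, lies below $1/t$, and depends smoothly on $z$. Moreover, $\Psi(z,q)$ has the sign of $q-Q(z)$.

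The entropy along this stationary curve is

$$\mathcal H(z)=-z\log z-(1-z)\log Q(z),\qquad 1/t<z<1.$$

Comparing with the entropy equation for $(z_m,q_m)$ gives

$$\operatorname{sgn}\partial_mb_m=\operatorname{sgn}\bigl(\mathcal H(z_m)-h\bigr)\qquad(z_m>1/t).\tag{4.2}$$

Thus one function of $z$ controls the heavy family at every entropy.

On the curve $q=Q(z)$, put

$$A=1+\sigma,\qquad \varepsilon=1-r(q),\qquad P=1+\frac{g(z)}{\mu(q)},\qquad T=\frac{(1-z)P}{z\varepsilon A^2}.$$

Since $z\Psi_z=\mu(q)P$ and $q\Psi_q=\mu(q)\varepsilon A$, we obtain

$$\frac{zQ'}Q=-\frac P{\varepsilon A},\qquad \mathcal H'=A(T-1).\tag{4.3}$$

Appendix A proves that $T$ is strictly decreasing and deduces the following lemma.

**Lemma 4.1** (Single peak). *For $t\ge3$, there is $z^*\in(1/t,1)$ such that $\mathcal H'>0$ on $(1/t,z^*)$ and $\mathcal H'<0$ on $(z^*,1)$. The limits of $\mathcal H$ at $1/t$ and $1$ are $\log t$ and $0$, respectively.*

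Put $h^*=\mathcal H(z^*)$. For $0<h\le h^*$, let $z_+=z_+(h)$ be the unique solution of $\mathcal H(z)=h$ in $[z^*,1)$, and set

$$m_+=\frac{1-z_+}{Q(z_+)}.$$

This is the real multiplicity at which $z_m=z_+$.

**Theorem 4.2** (Four candidates). *Let $t\ge3$ be an integer and $h>0$. If $h\ge h^*$, then $B_t(h)=\max\{\ell,b_k\}$. If $h<h^*$, then*

$$B_t(h)=\max\{\ell,\ b_k,\ b_{\lfloor m_+\rfloor},\ b_{\lceil m_+\rceil}\},$$

*where an index below $k$ is omitted. In both cases the optimizers are exactly the listed candidates attaining the maximum.*

*Proof.* If $h\ge h^*$, then $\partial_mb_m<0$ except at one point at most, so $b_m$ is strictly decreasing.

If $h<h^*$, Lemma 4.1 and (4.2) give a number $m_-\in[e^h-1,m_+)$ with the following property. The function $b_m$ strictly decreases up to $m_-$, strictly increases from $m_-$ to $m_+$, and strictly decreases afterwards. The first range may be empty. Hence any integer $m>k$ with $|m-m_+|\ge1$ is strictly beaten by $m-1$ or $m+1$. Theorem 2.1(i) completes the proof. □

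The initial decreasing range accounts for the nonunimodal example in [6, (D.1)]. The next lemma shows that $p_k^{\mathrm H}$ cannot win at large entropy. Its proof is a standard interpolation argument for Chebyshev systems; see [5].

**Lemma 4.3.** *If $t\ge3$ and $k\ge6t$, then $b_k<\ell$.*

*Proof.* Write $z=z_k$ and $q=q_k$. From

$$\log k\le h\le z\log(e/z)+(1-z)\log k,$$

we get $z\le e/k<1/(2t)$. Thus $r<1/2$ on $(0,z]$, and $g$ is strictly decreasing there by (2.1).

We have $a<q$, since otherwise $p_k^{\mathrm H}$ would strictly majorize $p_{\mathrm L}$ and have smaller entropy. So $a<q<y<z$. Choose constants for which

$$\chi(u)=f(u)-c_0-c_1u-c_2u\log u$$

vanishes at $a,q,y$. By Rolle's theorem, $\chi'$ has two zeros in $(a,y)$, and $\chi''$ vanishes between them. Since $u\chi''=g-c_2$ is strictly decreasing, $\chi$ is strictly decreasing on $[y,z]$.

Counting $a$ even if it is zero, both vectors have $k+1$ coordinates, mass one, and entropy $h$. Therefore $b_k-\ell=\chi(z)<0$. □

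## 5 The critical entropy

### 5.1 Comparison with the uniform value

Define

$$U(h)=(1-e^{-h})^t,\qquad W(h)=b_{m_+},\qquad G(h)=W(h)-U(h),$$

the last two for $0<h\le h^*$. Then $U=\ell$ when $e^h$ is an integer, and $b_m\to U$ as $m\downarrow e^h-1$. The proof of Theorem 4.2 also gives

$$b_m\le\max\{b_k,W\}\qquad(m\ge k,\ h\le h^*).\tag{5.1}$$

**Proposition 5.1.** *For $t\ge3$, the function $G$ is strictly decreasing on $[\log t,h^*]$ and has a zero $\log x_t$ in the interior. We have $\ell\le U$ for $e^h\ge t$, and*

$$B_t(h)\le(1-e^{-h})^t\qquad\text{for }e^h\ge x_t.$$

*In particular, for every integer $k\ge x_t$, the uniform law on $k$ symbols is optimal at $h=\log k$.*

*Proof.* Since $\partial_mb_m$ vanishes at $m_+$, equations (2.3) and (2.4) give

$$G'(h)=\mu(Q(z_+))-\mu(e^{-h})\qquad(h<h^*).\tag{5.2}$$

For $h\ge\log t$ this is negative, because $Q(z_+)<e^{-h}\le1/t$ and $\mu$ increases on $(0,1/t]$. At $h=\log t$, (4.2) shows that $b_m$ increases throughout $(e^h-1,m_+)$, so $G>0$. At $h=h^*$ it decreases throughout, so $G<0$.

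If $e^h\ge t$, then $y\le1/k\le1/t$. Jensen's inequality for $\phi$, as a concave function of $\log u$ on $(0,1/t]$, gives $\ell\le U$. Finally, $b_m\le\max\{U,W\}$ for $h\le h^*$, and $b_m<U$ for $h\ge h^*$. □

### 5.2 Expansions for large sample size

In the rest of Sections 5 and 6, $t$ is large and

$$\Lambda=\log\frac t{\log t},\qquad x=e^h.$$

Implied constants are uniform over the stated ranges.

**Lemma 5.2** (Critical scales). *For $z=v/\Lambda^2$ with $1/2\le v\le4$,*

$$e^{\mathcal H(z)}=t\Bigl(\Lambda+1+\log v-v+O\Bigl(\frac{\log\Lambda}\Lambda\Bigr)\Bigr).\tag{5.3}$$

*Moreover, $z^*\sim\Lambda^{-2}$, $e^{h^*}=t(\Lambda+o(1))$, and*

$$x_t=t\Bigl(\Lambda+\log2-1+O\Bigl(\frac{\log\Lambda}\Lambda\Bigr)\Bigr).\tag{5.4}$$

*In the window $|x-x_t|\le2\Lambda$,*

$$G(h)=-\frac{2(x-x_t)}{t\Lambda^3}\bigl(1+O(\Lambda^{-1})\bigr),\qquad z_+\sim\frac2{\Lambda^2},\qquad m_+-x\sim2t,\qquad \frac{\mathrm dm_+}{\mathrm dx}=O(1).\tag{5.5}$$

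*Proof.* Let $q=Q(z)$. The quantities $f(z)$, $f'(z)$, and $g(z)$ are smaller than every negative power of $t$. The equation $\Psi=0$ reads

$$f'(z)=(1-q)^n(1-q-tqA).$$

Since $q<1/t$ and $(1-q)^n\ge1/e$, it gives $tqA=1+O(1/t)$. Hence $e^\sigma=tz(1+\sigma)(1+O(1/t))$. Taking logarithms first yields $\sigma=\log t+O(\log\log t)$, and substituting this back yields

$$\sigma=\Lambda+\log v+O\Bigl(\frac{\log\Lambda}\Lambda\Bigr),\qquad z\sigma=\frac v\Lambda+O(\Lambda^{-2}).\tag{5.6}$$

By (2.2), $e^{\mathcal H(z)}=e^{-z\sigma}/q=tAe^{-z\sigma}(1+O(1/t))$. This proves (5.3).

We also have $\mu(q)\sim1/\Lambda$, $P=1+O(1/t)$, and $\varepsilon=1+O(1/\Lambda)$. Thus (4.3) gives

$$\mathcal H'(z)=\Lambda\Bigl(\frac1v-1\Bigr)+O(1),\qquad \frac{Q'(z)}{Q(z)}=O(\Lambda).\tag{5.7}$$

The peak therefore occurs at $v=1+O(1/\Lambda)$, which proves the assertions about $z^*$ and $h^*$.

Now take $3/2\le v\le4$ and $h=\mathcal H(z)$. Then $z=z_+(h)$ and $\log t<h<h^*$. Since $W=f(z)+(1-z)\phi(q)$ and $U=\phi(qe^{z\sigma})$,

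$$\begin{aligned}\log\frac WU&=\log(1-z)+\frac{e^{z\sigma}-1}A+O(1/t)\\&=-\frac zA+\frac{z^2\sigma^2}{2A}+O(\Lambda^{-4})=\frac{v(v-2)}{2\Lambda^3}+O(\Lambda^{-4}).\end{aligned}$$

So the zero $\log x_t$ of $G$ corresponds to $v=2+O(1/\Lambda)$, and (5.4) follows.

In the window, $h=\log x_t+O(1/t)$. By (5.7), the estimate $v=2+O(1/\Lambda)$ persists throughout it. Between $q$ and $qe^{z\sigma}$ we have $D\mu=\mu(1-r)=\Lambda^{-1}(1+O(\Lambda^{-1}))$. Thus (5.2) and (5.6) give

$$G'(h)=-2\Lambda^{-2}\bigl(1+O(\Lambda^{-1})\bigr).$$

Integrating, with $x=t(\Lambda+O(1))$, proves the formula for $G$. Finally,

$$m_+=x(1-z)e^{z\sigma}=x\Bigl(1+\frac v\Lambda+O(\Lambda^{-2})\Bigr)\qquad(3/2\le v\le4),\tag{5.8}$$

and (5.7) gives $\mathrm d\log m_+/\mathrm dh=O(1)$. These imply the last two assertions in (5.5). □

Both $W$ and $U$ ignore the integrality of a multiplicity. The next two lemmas show that integrality costs far more in the light family than in the heavy family. This difference produces the repeated transitions.

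**Lemma 5.3** (Heavy rounding). *Suppose $\log t\le h\le h^*$, $m>e^h-1$, and $m=m_++O(1)$. Then*

$$z_m=z_++O(1/t),\qquad b_m=W+O(\Lambda^2/t^2).$$

*Proof.* We have $q_m<1/t$, $m>t-1$, and $z_+\ge z^*\sim\Lambda^{-2}$. As long as $z_m\ge1/(2\Lambda^2)$, we have $\sigma\ge1$, so $\partial_mz\le1/t$ by (2.3). This lower bound on $z_m$ therefore holds on the whole interval between $m_+$ and $m$, and the first assertion follows.

On that interval, $\partial_m\log q=O(1/t)$ and $\partial_m\log z=O(\Lambda^2/t)$. Differentiate the last identity in (2.3), using the integral formula for $\bar g$ and the uniform bounds on $\mu,D\mu,g,Dg$. This gives $\partial_m^2b_m=O(\Lambda^2/t^2)$. The first derivative vanishes at $m_+$, which proves the second assertion. □

On the cell $I_j=[\log j,\log(j+1)]$, parametrize the light candidate by

$$y=\frac1{j+\theta},\qquad a=\theta y,\qquad 0\le\theta\le1.$$

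The value $\theta=1$ represents the uniform law on $j+1$ points. Then

$$h=-\log y+a\log\frac1\theta,\qquad \frac{\mathrm dh}{\mathrm d\theta}=jy^2\log\frac1\theta.\tag{5.9}$$

**Lemma 5.4** (Light rounding). *If $j=t(\Lambda+O(1))$, then uniformly on $I_j$,*

$$t\Lambda^2(U-\ell)=\gamma(\theta)+O(\Lambda^{-1}).$$

*In the interior of $I_j$, we have $\partial_h^2\ell\ge t/6$.*

*Proof.* Since $a\log(1/\theta)\le y$ and $D^2\phi$ is bounded, (5.9) gives

$$U=\phi(y)+a\mu(y)\log\frac1\theta+O(y^2),\qquad \ell=\phi(y)+a\bigl(\phi(a)-\phi(y)\bigr).$$

Up to factors $1+O(\Lambda^{-1})$, the quantities $\mu(y)$, $\phi(a)-\phi(y)$, and $ty^2$ equal $ty$, $ty(1-\theta)$, and $1/(t\Lambda^2)$, respectively. The first assertion follows.

By (2.1), $tu\le-Dg(u)\le3tu$ for $0<u\le y$ and large $t$. Differentiating $\partial_h\ell=-\int_0^1g(y\theta^\nu)\,\mathrm d\nu$ gives

$$\frac{\mathrm d}{\mathrm d\theta}\partial_h\ell=\int_0^1(-Dg)(y\theta^\nu)\Bigl(\frac\nu\theta-y\Bigr)\mathrm d\nu\ge ty\int_0^1\nu\theta^{\nu-1}\,\mathrm d\nu-3ty^2.$$

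Since $\theta^{\nu-1}\ge1+(1-\nu)\log(1/\theta)$, the last integral is at least $\frac12+\frac16\log(1/\theta)$. As $y\le1/6$, the derivative is at least $\frac16ty\log(1/\theta)$. Divide by $\mathrm dh/\mathrm d\theta\le y\log(1/\theta)$. □

## 6 Completion of the transition count

**Theorem 6.1** (The transition window). *There is an absolute constant $C$ such that the following hold for all sufficiently large integers $t$.*

*(i) If $2\le e^h\le x_t-t^{-1/2}$, then $p_{\mathrm L}$ is not optimal.*

*(ii) If $e^h\ge x_t+c_*\Lambda/2+C$, then $p_{\mathrm L}$ is the only optimizer.*

*(iii) For each integer $j$ with $x_t<j\le x_t+c_*\Lambda/2-C$, the set $\mathcal O_t\cap I_j$ is a nonempty open interval whose closure lies in the interior of $I_j$.*

*(iv) Every cell $I_j$, $j\ge2$, contains at most $C$ boundary points of $\mathcal O_t$.*

*Proof.* *Below the window.* Suppose $2\le x<t$ and $p_{\mathrm L}$ is optimal. By (2.5),

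$$\frac1t\le\frac1{k+1}<y\le\frac2{t+1}.$$

Hence $h\ge-\log y\ge\log(t/2)$ and $\ell\le a+\phi(y)\le2/t+1/e$. For $m=\lceil t\log t\rceil$, the bound $h\le\log2+(1-z_m)\log m$ forces $z_m=o(1)$. Thus $b_m\ge(1-z_m)(1-1/m)^t=1-o(1)$, a contradiction.

If $t\le x\le x_t-t^{-1/2}$, the monotonicity of $G$ and (5.5) give $G(h)\ge t^{-3/2}\Lambda^{-3}$. This exceeds the rounding error in Lemma 5.3. Since $\lceil m_+\rceil\ge k$, we obtain a heavy candidate with $b_{\lceil m_+\rceil}>U\ge\ell$. This proves (i).

*Above the window.* For $x\ge x_t-2\Lambda$, we have $k\ge6t$, so $b_k<\ell$ by Lemma 4.3. Suppose $x\ge x_t+\Lambda$. If $h\ge h^*$, Theorem 4.2 shows that $p_{\mathrm L}$ is the only optimizer. Otherwise $x=t(\Lambda+O(1))$. The monotonicity of $G$, (5.5), and Lemma 5.4 then give

$$t\Lambda^2(W-\ell)\le-2+c_*+o(1)<0,$$

and (5.1) gives the same conclusion.

*Inside the window.* It remains to consider cells with $x_t-2\le j\le x_t+\Lambda$. Let $\mathcal M_j$ be the set of integers within distance one of $m_+(h)$ for some $h\in I_j$. By (5.5), this set has bounded size. Each of its members exceeds $j+1$ and equals $m_+(h)+O(1)$ throughout $I_j$. Theorem 4.2 and $b_k<\ell$ give

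$$\mathcal O_t\cap I_j=\bigcup_{m\in\mathcal M_j}\{h\in I_j:\ b_m>\ell\}.\tag{6.1}$$

Fix $m\in\mathcal M_j$. On $I_j$ we have $z_m\sim2/\Lambda^2$ and $\sigma\ge1$. By (2.4), the $h$-derivatives of $\log z_m$ and $\log q_m$ are $O(\Lambda^2)$, and hence $\partial_h^2b_m=O(\Lambda^2)$. Lemma 5.4 now shows that $b_m-\ell$ is strictly concave on $I_j$. Each set in the union (6.1) is therefore an interval or empty, which proves (iv).

Combining (5.5) with Lemmas 5.3 and 5.4 gives, uniformly on $I_j$ and for $m\in\mathcal M_j$,

$$t\Lambda^2(b_m-\ell)=\gamma(\theta)-\frac{2(j-x_t)}\Lambda+O(\Lambda^{-1}).\tag{6.2}$$

For a sufficiently large constant $C$, this is negative throughout every cell with $j\ge x_t+c_*\Lambda/2+C-1$. This proves (ii).

For $j$ as in (iii), the expression (6.2) is positive at $\theta=\theta_*$ for every $m\in\mathcal M_j$. The intervals in (6.1) thus share a point, so their union is an interval. At both endpoints of $I_j$, Proposition 5.1 gives $W<U=\ell$. By (5.1), every $b_m-\ell$ is strictly negative there. This proves (iii). □

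*Proof of Theorem 1.1(b).* There are $c_*\Lambda/2+O(1)$ cells in Theorem 6.1(iii), and each contains exactly two transitions. By (i) and (ii), only $O(1)$ other cells contain any. Their total contribution is $O(1)$ by (iv). □

**Corollary 6.2** (The first heavy optimizer). *As $h\to\infty$,*

$$\frac{e^h}{\tau(h)}=h-2\log h+\log2-1+O\Bigl(\frac{\log h}h\Bigr).\tag{6.3}$$

*At $t=\lfloor\tau(h)\rfloor+1$, every optimizer is a vector $p_m^{\mathrm H}$ with*

$$z_m\sim\frac2{h^2},\qquad m-e^h\sim\frac{2e^h}h.$$

*Proof.* Theorem 6.1(ii) implies $\tau(h)\to\infty$. The vector $p_{\mathrm L}$ is optimal at $t-1$ and not at $t$, so $x_{t-1}-1<e^h<x_t+\Lambda$. By (5.4),

$$\frac{e^h}t=\Lambda+\log2-1+O\Bigl(\frac{\log\Lambda}\Lambda\Bigr).\tag{6.4}$$

Hence $h=\log t+\log\Lambda+O(1/\Lambda)$, and so $\Lambda=h-2\log h+O(\log h/h)$. Since $t-\tau(h)=O(1)$, this proves (6.3).

The function $1+\log v-v$ is strictly decreasing for $v>1$. Comparing (6.4) with (5.3) therefore gives $h<h^*$ and $\Lambda^2z_+\to2$. By Theorem 4.2 and Lemma 4.3, every optimizer has $|m-m_+|<1$. Lemma 5.3 and (5.8) give the two equivalences. □

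Thus, for large $h$, one additional sample raises the largest optimal atom from $(1+o(1))e^{-h}$ to $(2+o(1))/h^2$. It also adds $(2+o(1))t$ symbols to the optimal support.

## A The slope estimate

*Proof of Lemma 4.1.* Fix $z\in(1/t,1)$, and put

$$R=r(z)>1,\qquad E=R-1,\qquad L=\log R.$$

For $0<q<z$, write $\rho=r(q)$, $\kappa=\mu(z)/\mu(q)$, and $\omega=(1-q)/(1-z)>1$. Then

$$\omega=\frac{n+R}{n+\rho},\qquad \sigma=\log\frac R\rho-\log\omega,\qquad \log\kappa=\sigma-n\log\omega.\tag{A.1}$$

*Position of the stationary curve.* We first prove that, at $q=Q(z)$,

$$\kappa<1,\qquad \rho>\frac1R,\qquad \sigma<2L.\tag{A.2}$$

The weight $1+\log(z/u)$ in (4.1) is decreasing, and $w$ changes sign from negative to positive at $1/t$. Hence

$$0=\Psi<(1+\log(tz))\int_q^zw(u)\,\frac{\mathrm du}u=(1+\log(tz))\bigl(\mu(q)-\mu(z)\bigr),$$

which gives $\kappa<1$.

For the second inequality, temporarily choose $q$ so that $\rho=1/R$. It suffices to show $\Psi(z,q)<0$. With $c=n/t$, we have $f'=\mu(c/r-1)$, so

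$$\frac\Psi{\mu(q)}=1+\sigma-cR-\kappa\Bigl(1-\frac cR\Bigr).$$

By (A.1), $\sigma=2L-\log\omega$ and $\kappa\ge1+\log\kappa=1+2L-t\log\omega$. Substitution gives

$$\frac\Psi{\mu(q)}\le\frac cR\Bigl((R-1)t\log\omega-(R^2-1)+2L\Bigr).$$

The logarithmic mean is at least the geometric mean, and $(n+R)(n+1/R)\ge t^2$. Therefore $t\log\omega\le R-1/R$, and

$$\frac\Psi{\mu(q)}\le\frac cR\Bigl(2\log R-R+\frac1R\Bigr)<0.$$

This proves the second inequality in (A.2). The third follows from it and (A.1).

*Monotonicity of $T$.* Return to $q=Q(z)$. By (2.1), $P=1-\kappa+\kappa E$. Thus $P$ lies between $1$ and $E$, and (A.2) gives

$$P>\kappa E,\qquad 0<\varepsilon=1-\rho<\frac ER.\tag{A.3}$$

In particular $T>0$. Let a dot denote differentiation with respect to $\log z$ along the curve. From (2.1) and (4.3),

$$\dot A=1+\frac P{\varepsilon A},\qquad \dot\varepsilon=\frac{P\rho(1+\rho/n)}{\varepsilon A},\qquad \dot P=\kappa\Bigl(R\Bigl(1+\frac Rn\Bigr)-E(E-1)\Bigr)+\frac{P(P-1)}A.$$

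The corresponding derivative of $\log((1-z)/z)$ is $-(1+R/n)$. Using $\kappa R-P=2\kappa-1$ and $\kappa(E-1)=P-1$, we obtain

$$\begin{aligned}\frac{P\dot T}T={}&(2\kappa-1)\Bigl(1+\frac Rn\Bigr)+\Bigl[E(1-P)+\frac{P(P-3)}A\Bigr]\\&-\frac{P^2\rho(1+\rho/n)}{\varepsilon^2A}-\frac{2P^2}{\varepsilon A^2}.\end{aligned}\tag{A.4}$$

Since $P$ lies between $1$ and $E$, we have $E(1-P)\le P(1-P)$. We also have $(1-P)\sigma\le1/2$. This is clear if $P\ge1$. Otherwise $E\le P<1$, and $\sigma<2E$ gives $(1-P)\sigma\le2E(1-E)\le1/2$. The square bracket in (A.4) is therefore at most

$$\frac PA\bigl((1-P)\sigma-2\bigr)\le-\frac{3P}{2A}\le-\frac{3\kappa^2E}{2A}.$$

For the other terms, (A.2) and (A.3) give

$$2\kappa-1\le\kappa^2,\qquad \frac{P^2\rho(1+\rho/n)}{\varepsilon^2}\ge\kappa^2\Bigl(R+\frac1n\Bigr),\qquad \frac{P^2}\varepsilon\ge\kappa^2ER.$$

Substituting these bounds and using $n\ge2$ yields

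$$\begin{aligned}\frac{AP\dot T}{\kappa^2T}&\le\Bigl(1+\frac Rn\Bigr)\sigma+\frac En-\frac{5E}2-\frac{2ER}A\\&\le(\sigma-2E)+\frac R{2A}(\sigma A-4E).\end{aligned}$$

Both summands are negative. Indeed, $\sigma<2L<2E$, and $E\ge L+L^2/2+L^3/6$ gives

$$4E-\sigma A>4E-2L(1+2L)\ge2L\Bigl(1-L+\frac{L^2}3\Bigr)>0.$$

Hence $\dot T<0$.

*Endpoint behavior.* As $z\downarrow1/t$, the bounds $1/R<\rho<1$ give $Q(z)\to1/t$. Thus $\mathcal H(z)\to\log t$, $A\to1$, and $\kappa\to1$. Since $(1-z)/z=n/R$, (A.3) gives $T>n\kappa/A^2$. So $T>1$ near $1/t$.

For all $z>1/t$, we have $f'(z)<0$ and therefore

$$\Psi(z,q)\le-f'(q)+\mu(q)\log(1/q).$$

The right side is independent of $z$ and tends to $-1$ as $q\downarrow0$. Hence $Q$ is bounded away from zero, and $\mathcal H(z)\to0$ as $z\uparrow1$. By (4.3), $T<1$ somewhere. The strictly decreasing function $T$ therefore crosses $1$ exactly once, which proves the lemma. □

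## AI disclosure

This paper was produced by Claude, an AI system. None of its proofs relies on machine computation.
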